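# Generalization Bounds for Support Vector Machines via Information Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

The hard-margin support vector machine (SVM) is known to have the optimal error rate when the data are restricted only in dimension, or only in radius. The spectrum of a kernel can make learning much easier than either quantity suggests, and it has remained open whether the SVM is optimal for a given kernel. We address this question using the maximal information gain as a measure of complexity. We prove that the test error is $O((\hat\gamma+\log(1/\delta))/n)$ with probability $1-\delta$, where $\hat\gamma$ is an information gain computed from the $n$ training points and the implied constant is absolute. Together with a companion bound, this shows that the SVM is an optimal PAC learner for the Gaussian kernel and for every kernel whose shattering dimension grows as a power of the norm, including the neural tangent kernels. For general kernels the answer is negative: the error of the SVM can exceed the optimum by an unbounded factor. For the leave-one-out error we determine the worst-case loss up to constants. It is doubly logarithmic in the ratio of radius to margin.

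## 1 Introduction

Maximum margin classifiers often generalize well in feature spaces of very large or infinite dimension. The classical explanation is due to Vapnik and Chervonenkis (1974). Suppose the features have dimension $p$ and norm at most $R$, and some vector of norm $B$ separates them with unit margin. Then the SVM has expected error $O(\min\{p,R^2B^2\}/n)$. Matching bounds that hold with high probability took much longer. Bousquet et al. (2020) proved the rate $(p+\log(1/\delta))/n$, and Hanneke and Kontorovich (2026) recently proved the rate $(R^2B^2+\log(1/\delta))/n$.

These rates are usually far from optimal for a particular kernel $k$. Let $D_k(B)$ be the largest number of inputs that functions of norm at most $B$ can shatter with unit margin. The best error that any learner can guarantee is of order $(D_k(B)+\log(1/\delta))/n$, and $D_k(B)$ can be much smaller than both $p$ and $R^2B^2$. The general bounds for the SVM that reflect the kernel lose logarithmic factors in $n$ (Shawe-Taylor et al., 1998). We ask whether the SVM itself attains the optimal rate.

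Our approach comes from Vakili et al. (2021), who studied regression with overparameterized neural networks. They measure complexity by the maximal information gain (MIG), and use it to show that selecting points of maximal uncertainty controls the uncertainty at every point. A classifier cannot choose its data, so we carry out the selection inside the proof, on the training set.

### 1.1 Contributions

We bound the test error of the SVM by the MIG of its training set (Theorem 1). The bound holds for every distribution, can be computed from the Gram matrix, and has no logarithmic factor in $n$. It contains the theorem of Hanneke and Kontorovich (2026) and the homogeneous case of the theorem of Bousquet et al. (2020).

We then relate the MIG to $D_k(B)$ and obtain optimal rates for a broad class of kernels (Corollary 1). Table 1 gives examples.

For every bounded kernel, we show that the SVM makes $O(D\log\log(16+R^2B^2/D))$ leave-one-out errors, where $D=D_k(B)$ (Theorem 2). We construct kernels that attain this order. For these kernels the expected test error is not $O(D/n)$, so the SVM is not an optimal learner in general (Theorem 3).

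**Table 1.** The order of the term $\mathcal C$ in error bounds of the form $(\mathcal C+\log(1/\delta))/n$, as $B\to\infty$. The last column equals $D_k(B)$ up to constants.

| Kernel | Radius bound | Covering in supremum norm | This paper |
|---|---|---|---|
| Neural tangent, activation $\max(0,\cdot)^s$, on $\mathbb S^{d-1}$ | $B^2$ | $B^{\frac{2(d-1)}{d+2s-2}}$ | $B^{\frac{2(d-1)}{d+2s-2}}$ |
| Gaussian, on $[-1,1]^d$ | $B^2$ | $\frac{(\log B)^{d+1}}{(\log\log B)^d}$ | $\frac{(\log B)^{d}}{(\log\log B)^d}$ |
| Linear, on $\{x\in\ell^2:\sum_j j^{2a}x_j^2\le1\}$, $a>0$ | $B^2$ | $B^{\frac1a}$ | $B^{\frac{2}{2a+1}}$ |

## 2 Support Vector Machines in Feature Space

Let $k$ be a kernel on $\mathcal X$ with a separable reproducing kernel Hilbert space $\mathcal H$ and a measurable feature map $\phi(x)=k(x,\cdot)$. We identify a labeled example $(x,y)$ with $z=y\phi(x)$. Given an i.i.d. sample $Z_n=(z_1,\dots,z_n)$, the SVM and the test error are

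$$
\hat u=\arg\min\{\|u\|:\langle u,z_i\rangle\ge1\text{ for all }i\},\qquad \mathrm{err}(u)=\mathbb P(\langle u,z\rangle\le0).
$$

The sample is *separable* if these constraints are feasible. A feasible $u$ is the solution if and only if

$$
u=\sum_i\alpha_iz_i,\qquad \alpha_i\ge0,\qquad \langle u,z_i\rangle=1\text{ whenever }\alpha_i>0. \tag{1}
$$

In that case $\sum_i\alpha_i=\|u\|^2$.

For $Z\subset\mathcal H$, the *shattering dimension* $D(Z,B)$ is the largest number of points $z_i\in Z$ with the following property: for every choice of signs $y_i$, some $u$ with $\|u\|\le B$ satisfies $y_i\langle u,z_i\rangle\ge1$ for all $i$. Thus $D_k(B)=D(\phi(\mathcal X),B)$.

A distribution is *$B$-separable* if some $u$ with $\|u\|\le B$ has $\langle u,z\rangle\ge1$ almost surely. Let $D=D_k(B)\ge2$, $\delta\le1/100$ and $n\ge D+\log(1/\delta)$. Over $B$-separable distributions, the minimax error is

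$$
\Theta\Big(\frac{D+\log(1/\delta)}{n}\Big)\text{ with probability }1-\delta,\qquad \Theta\Big(\frac Dn\Big)\text{ in expectation}. \tag{2}
$$

The lower bounds are classical (Ehrenfeucht et al., 1989). The upper bounds are attained by learners built from one-inclusion graphs (Alon et al., 2021; Aden-Ali et al., 2023). We use (2) only as a benchmark.

## 3 Maximal Information Gain and Shattering

### 3.1 The Information Gain of a Training Set

Suppose a Gaussian process with kernel $k$ is observed at points $x_i$ with independent Gaussian noise of variance $1/\alpha_i$. The mutual information between the process and the observations is $\frac12\log\det(I+\Sigma_\alpha)$, where $\Sigma_\alpha=\sum_i\alpha_i\,z_i\otimes z_i$. The MIG of a set $Z$ with budget $b$ is

$$
\gamma(Z,b)=\sup\Big\{\tfrac12\log\det(I+\Sigma_\alpha):\ \alpha\ge0\text{ finitely supported on }Z,\ \sum_i\alpha_i\le b\Big\}.
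$$

This is the quantity of Srinivas et al. (2010) with fractional numbers of observations. For a separable sample, let $\hat R=\max_i\|z_i\|$ and define:

- $\hat\gamma=\gamma(Z_n,\|\hat u\|^2)$;
- $\hat r$, the least dimension of a subspace within distance $1/(5\hat R\|\hat u\|^2)$ of every $z_i$.

Computing $\hat\gamma$ is a concave maximization over a simplex. Since $\hat R\|\hat u\|\ge1$, we have

$$
\tfrac12\log2\le\hat\gamma\le\tfrac12\hat R^2\|\hat u\|^2,\qquad 1\le\hat r\le\dim\mathcal H. \tag{3}
$$

### 3.2 Relating the Information Gain to the Shattering Dimension

**Lemma 1.** *Let $Z\subset\mathcal H$, $R=\sup_{z\in Z}\|z\|\in(0,\infty)$ and $D=D(Z,B)$.*

*(i) If $Z$ lies within distance $h$ of a subspace of dimension $r$, then $D\le2r+2B^2h^2$.*

*(ii) Every finite subset of $Z$ lies within distance $\sqrt{4D+2}/B$ of a subspace of dimension at most $2D$.*

*(iii) If $\alpha\ge0$ is finitely supported on $Z$ and $\sum_i\alpha_i\le B^2$, then the effective dimension $\operatorname{tr}[\Sigma_\alpha(I+\Sigma_\alpha)^{-1}]$ is at most $6D+2$.*

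*(iv) For $B\ge1/R$,*

$$
\gamma(Z,B^2)\le\frac12+8\int_{1/R}^B D(Z,t)\,\frac{dt}{t}.
$$

*Proof Sketch.* Part (i) tests a shattered set against random coefficients that cancel its projection on the subspace. For (ii), a subset of maximal volume either spans the required subspace or interpolates too many sign patterns. Part (iii) follows from (ii), and (iv) follows by integration. See Appendix B. $\square$

## 4 Bounds on the Generalization Error

### 4.1 Data Dependent Error Bounds

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every kernel, every distribution, every $n\ge1$ and every $\delta\in(0,1)$. With probability at least $1-\delta$, if the sample is separable, then*

$$
\mathrm{err}(\hat u)\le C\,\frac{\min\{\hat\gamma,\hat r\}+\log(1/\delta)}{n}.
$$

*Proof Sketch.* Following Hanneke and Kontorovich (2026), we count the ways to delete $q$ of $n+q$ points so that the SVM on the rest misclassifies every deleted point. We select $O(\hat\gamma)$ retained points by maximal uncertainty. The selection has only $e^{O(\hat\gamma+q)}$ outcomes, and it defines a second norm that controls the scores of all retained points.

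The SVM minimizes the original norm, so the two norms must be compared. Rounding its coordinates along the selected directions makes the variances in the two norms polynomially related. The information gain bounds the logarithm of the number of roundings. An entropy induction then completes the count. See Appendix C. $\square$

**Remark 1.** By (3), Theorem 1 implies both the dimension bound and the radius bound. Hanneke and Kontorovich (2026) obtain $\hat R^2\|\hat u\|^2$, which is the largest trace of $\Sigma_\alpha$. Theorem 1 replaces each eigenvalue $\lambda$ in that trace by $\log(1+\lambda)$.

### 4.2 Kernel Specific Error Bounds

**Corollary 1.** *Suppose $k$ is bounded and $D_k(B)=\Theta(B^\beta)$ for some $\beta>0$, or $k(x,x')=e^{-\|x-x'\|^2/2}$ on $[-1,1]^d$. Then for all sufficiently large $B$ and all $B$-separable distributions, with probability at least $1-\delta$,*

$$
\mathrm{err}(\hat u)\le C_k\,\frac{D_k(B)+\log(1/\delta)}{n},
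$$

*where $C_k$ depends only on the kernel. For the kernels in Table 1, $D_k(B)$ has the order given in the last column.*

*Proof Sketch.* Under power growth, Lemma 1(iv) gives $\hat\gamma=O(D_k(B))$. For the Gaussian kernel, a Taylor expansion gives $\hat r=O(D_k(B))$. See Appendix D. $\square$

## 5 Error Bounds for Arbitrary Kernels

An index $i$ is a *leave-one-out error* if the SVM $u_{-i}$ trained without $z_i$ has $\langle u_{-i},z_i\rangle\le0$. In this section, $R^2=\sup_xk(x,x)<\infty$ and $D=D_k(B)\ge1$.

**Theorem 2.** *Every separable sample with $\|\hat u\|\le B$ has at most*

$$
L=C\,D\log\log(16+R^2B^2/D)
$$

*leave-one-out errors, where $C$ is absolute. Consequently, $\mathbb E\,\mathrm{err}(\hat u)\le L/(n+1)$ for every $B$-separable distribution.*

*Proof Sketch.* The changes in the solution caused by single deletions form a diagonally dominant matrix. By Lemma 1(ii), this matrix is close to rank $2D$ on any group of points whose normalized dual weights lie in $(a^{3/2},a]$, with $a$ small. Each group therefore has size $O(D)$. See Appendix E. $\square$

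**Theorem 3.** *For all integers $r\ge1$ and $m\ge8$, there is a kernel on a finite set with the following properties, where $B=\sqrt{2r}$.*

*(i) $r\le D\le11r$ and $\log\log(16+R^2B^2/D)=O(m)$.*

*(ii) Some sample with $\|\hat u\|=B$ has at least $rm$ leave-one-out errors.*

*(iii) For every $n\ge rm\log m$, some $B$-separable distribution gives*

$$
\mathbb E\,\mathrm{err}(\hat u)\ge\frac{D\log m}{88\,n}.
$$

*Proof Sketch.* We perturb a five dimensional configuration so that the SVM misclassifies the first of $m$ ordered points missing from its sample. We then take $r$ orthogonal copies and apply a coupon collector argument. See Appendix F. $\square$

**Remark 2.** Parts (i) and (ii) show that the leave-one-out bound is sharp. Part (iii) and (2) show that the SVM is not within any absolute constant of optimal. By Lemma 1(iii), it also follows that Theorem 1 becomes false if the information gain is replaced by the maximal effective dimension.

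## 6 Discussion

The closest work is that of Hanneke and Kontorovich (2026). The deletion problem, its solution by an entropy induction, and the ghost sample identity in Appendix C are theirs. We add the selection by maximal uncertainty, the rounding, and an induction that works with two norms. The random subset argument for counting selections is standard for stable compression schemes (Bousquet et al., 2020). Our bound by $\hat r$ is a perturbed version of their dimension bound.

Bounds that use the spectrum of a kernel go back to Schölkopf et al. (1999) and Williamson et al. (2001). Sabato et al. (2013) relate large-margin learning to the tail of the covariance spectrum, and Lemma 1(i) is close to one of their estimates. Janz et al. (2026) convert bounds on effective dimension into bounds on information gain by integration, as we do in Lemma 1(iv).

Covering the ball of $\mathcal H$ in supremum norm also avoids logarithms in $n$. In fixed dimension this already gives the optimal worst-case order for kernels of Sobolev type, including the neural kernels. For those kernels, Theorem 1 adds a bound that adapts to the sample with a constant independent of dimension. Covering loses a factor $\log B$ for the Gaussian kernel (Kühn, 2011) and a power of $B$ for the ellipsoid in Table 1.

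Our results concern the SVM without an offset term, and we have not optimized the constants. For arbitrary kernels, the worst-case order is determined only for the leave-one-out error. For the expected test error, the worst-case loss lies between the triple logarithm of Theorem 3 and the double logarithm of Theorem 2. We do not close this gap.

## A General Notation

Logarithms are natural, and $H(p)=-p\log p-(1-p)\log(1-p)\le p\log(e/p)$. The *score* of $z$ under $u$ is $\langle u,z\rangle$. To *rescale* is to multiply all points by some $c>0$ and to divide all classifiers, and $B$, by $c$. This preserves scores, $\hat\gamma$, $\hat r$ and $D$. Changing the signs of points does not affect $\gamma(Z,b)$, $D(Z,B)$ or distances to subspaces.

## B Proof of Lemma 1

**(i)** Let $z_1,\dots,z_N$ be shattered, with $N\ge r$. Using the signs of $c\in\mathbb R^N$ as labels gives $\|c\|_1\le B\|\sum_ic_iz_i\|$.

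Write $z_i=z_i'+z_i''$, where $z_i'$ is the projection on the subspace and $\|z_i''\|\le h$. Let $P$ be the orthogonal projector onto $\{c:\sum_ic_iz_i'=0\}$, so that $\operatorname{tr}P\ge N-r$. Let $K''$ be the Gram matrix of the $z_i''$. For $c\sim\mathcal N(0,P)$,

$$
\mathbb E\|c\|_1=\sqrt{2/\pi}\sum_i\sqrt{P_{ii}}\ge\sqrt{2/\pi}\,(N-r),\qquad
\mathbb E\Big\|\sum_ic_iz_i\Big\|^2=\operatorname{tr}(PK'')\le Nh^2.
$$

Hence $N^2-2rN\le(N-r)^2\le\frac\pi2B^2h^2N$, which proves the claim.

**(ii)** Put $N=2D+1$. We may assume the finite subset has rank at least $N$. Choose $N$ of its points whose Gram matrix $K$ has maximal determinant. The distance from the $i$th chosen point to the span of the other $2D$ is $h_i=((K^{-1})_{ii})^{-1/2}$. By maximality, the whole subset lies within $h_i$ of that span.

Suppose $h_i^2>2N/B^2$ for every $i$. Then $\operatorname{tr}K^{-1}<B^2/2$. By Markov's inequality, more than half of all sign vectors $y$ satisfy $y^\top K^{-1}y\le B^2$, and each of these is interpolated by a vector of norm at most $B$. Since $\sum_{j\le D}\binom Nj=2^{N-1}$, the Sauer–Shelah lemma yields $D+1$ shattered points. This is a contradiction.

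**(iii)** The operator $\Sigma_\alpha(I+\Sigma_\alpha)^{-1}$ is dominated by both $I$ and $\Sigma_\alpha$. Apply (ii) to the support of $\alpha$. The trace over the subspace is at most $2D$, and the trace over its complement is at most $\sum_i\alpha_i(4D+2)/B^2\le4D+2$.

**(iv)** If $\sum_i\alpha_i\le1$, then

$$
\tfrac12\log\det(I+B^2\Sigma_\alpha)=\int_0^B\operatorname{tr}\big[t^2\Sigma_\alpha(I+t^2\Sigma_\alpha)^{-1}\big]\frac{dt}{t}.
$$

For $t\le1/R$ the trace is at most $t^2R^2$, which contributes at most $1/2$. For $t>1/R$ we have $D(Z,t)\ge1$, so (iii) bounds the trace by $8D(Z,t)$. $\square$

## C Proof of Theorem 1

Fix $z_1,\dots,z_{n+q}$. A set $T$ of $q$ indices is a *deletion set* if the retained points $(z_i)_{i\notin T}$ are separable and their SVM $u_T$ gives every $z_i$, $i\in T$, a nonpositive score. Then $T=\{i:\langle u_T,z_i\rangle<1\}$, so distinct deletion sets have distinct solutions.

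Write $\hat\gamma_T,\hat r_T,\hat R_T$ for the quantities of the retained sample. Fix weights $\alpha^T$ as in (1), and set them to zero on $T$. In this appendix $g\ge1$ is an integer.

### C.1 Counting with the Information Gain

**Lemma 2.** *At most $e^{211g+3q}$ deletion sets have $\hat\gamma_T\le g$.*

*Proof.* Put $m=3g$. If $m>n$, the trivial bound $2^{n+q}$ suffices, so assume $m\le n$.

**Step 1: selection by maximal uncertainty.** From the retained indices, select distinct $\pi_1,\dots,\pi_m$ in turn. Let $E_l=\operatorname{span}(z_{\pi_1},\dots,z_{\pi_l})$ and $E_0=\{0\}$. The index $\pi_l$ maximizes the distance to $E_{l-1}$, with ties broken by the smallest index. Call this distance $h_l$. It is the largest posterior standard deviation of the Gaussian process after noiseless observations at the earlier selections. We have $h_1\ge\dots\ge h_m$, and

$$
\operatorname{dist}(z_i,E_{l-1})\le h_l\qquad\text{for all }i\notin T,\ l\le m. \tag{4}
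$$

Now run the same rule on a uniformly random subset $W$ of all indices. If $W$ contains $\pi_1,\dots,\pi_m$ and avoids $T$, the output is $\pi$. This has probability $2^{-m-q}$, so at most $2^{m+q}$ sequences occur as $T$ varies.

Fix one sequence, and consider the class of deletion sets with $\hat\gamma_T\le g$ that produce it. Rescale so that the largest $\|u_T\|^2$ in the class equals $m$. For a set attaining this maximum, unit weights on the selected points are within budget. Their Gram matrix therefore satisfies $\log\det(I+K_\pi)\le2g$.

This determinant is the product of its successive Schur complements. The $l$th one equals

$$
\min_{c\in\mathbb R^l:\,c_l=1}\Big(\|c\|^2+\Big\|\sum_{j\le l}c_jz_{\pi_j}\Big\|^2\Big)\ge1+h_l^2.
$$

Consequently,

$$
\sum_{l\le m}\log(1+h_l^2)\le2g<m\log2. \tag{5}
$$

In particular, the number $r$ of indices $l$ with $h_l>1$ is less than $m$.

**Step 2: a norm that controls the scores.** Let $e_1,\dots,e_r$ be the Gram–Schmidt basis of the first $r$ selected points. Write $\theta_l=\langle\theta,e_l\rangle$, and let $\theta_\perp$ be the component of $\theta$ orthogonal to $E_r$. Define

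$$
\|\theta\|_*^2=\sum_{l\le r}h_l^4\theta_l^2+\|\theta_\perp\|^2.
$$

Put $x_0=0$, $x_l=h_l^{-4}$ for $1\le l\le r$, and $x_{r+1}=1$. This sequence is nondecreasing. Let $z$ be retained by at least one member of the class. By summation by parts and (4), its squared dual norm is

$$
\sum_{l=1}^{r+1}(x_l-x_{l-1})\operatorname{dist}(z,E_{l-1})^2
\le\sum_{l=1}^{r+1}\frac{x_l-x_{l-1}}{\sqrt{x_l}}
\le\int_0^1\frac{dx}{\sqrt x}=2.
$$

Thus, for every such $z$ and every $\theta$,

$$
\langle\theta,z\rangle^2\le2\|\theta\|_*^2. \tag{6}
$$

**Step 3: rounding.** Partition $E_r$ into a grid of boxes with side $h_l^{-4}$ along $e_l$. The coordinates of each $u_T$ in $E_r$ have $\ell^1$ norm at most $\sqrt{rm}\le m$. All sides are at most one, so every occupied box lies in the $\ell^1$ ball of radius $2m$. This ball has volume $(4m)^r/r!\le e^{4m}$, and each box has volume at least $e^{-4g}$ by (5). Hence at most $e^{4m+4g}$ boxes are occupied.

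Fix a box, and let $\mathcal G$ be any nonempty family of sets in the class whose solutions project into it. For $T$ uniform on $\mathcal G$, put

$$
\bar u=\mathbb Eu_T,\qquad v=\mathbb E\|u_T-\bar u\|^2\le m,\qquad V=\mathbb E\|u_T-\bar u\|_*^2.
$$

The standard deviation $\sigma_l$ of the $l$th coordinate is at most $h_l^{-4}$, so $h_l^4\sigma_l^2\le\sigma_l$. The Cauchy–Schwarz inequality gives

$$
V\le\sum_{l\le r}\sigma_l+v\le2\sqrt{mv}\le2m. \tag{7}
$$

**Step 4: entropy induction.** Let $Q=\mathbb E\,|T\setminus\bigcap_{S\in\mathcal G}S|$. We prove by induction on $|\mathcal G|$ that

$$
\log|\mathcal G|\le32\sqrt{2mV}+2Q. \tag{8}
$$

This is clear for a singleton. Otherwise $V\ge v>0$. Let $\bar\alpha=\mathbb E\alpha^T$. By (1),

$$
\sum_i\bar\alpha_i(1-\langle\bar u,z_i\rangle)=\mathbb E\|u_T\|^2-\|\bar u\|^2=v,\qquad\sum_i\bar\alpha_i\le m.
$$

So some $i$ has $\bar\alpha_i>0$ and $1-\langle\bar u,z_i\rangle\ge v/m$. The first property shows that some member of $\mathcal G$ retains $i$. The second shows that some member deletes it. Thus $p=\mathbb P(i\in T)$ lies in $(0,1)$.

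Split $\mathcal G$ into $\mathcal G_0$, where $i\notin T$, and $\mathcal G_1$, where $i\in T$. We use the same subscripts for their statistics. Let $\tau=\langle\bar u_0-\bar u_1,z_i\rangle$. Since $\langle\bar u_0,z_i\rangle\ge1$ and $\langle\bar u_1,z_i\rangle\le0$, we obtain from (7) that

$$
\tau\ge1,\qquad p\tau\ge1-\langle\bar u,z_i\rangle\ge\frac vm\ge\Big(\frac V{2m}\Big)^2. \tag{9}
$$

The variance decomposition and the definition of $Q$ give

$$
(1-p)V_0+pV_1=V-\Delta,\qquad(1-p)Q_0+pQ_1\le Q-p,
$$

where $\Delta=p(1-p)\|\bar u_0-\bar u_1\|_*^2$. Also,

$$
\log|\mathcal G|=H(p)+(1-p)\log|\mathcal G_0|+p\log|\mathcal G_1|.
$$

By the induction hypothesis and concavity of the square root, it suffices to show that

$$
H(p)\le32\sqrt{2m}\,\big(\sqrt V-\sqrt{V-\Delta}\big)+2p. \tag{10}
$$

If $p\ge1/2$, then $H(p)\le\log2\le2p$. If $p<1/2$, then (6) gives $\Delta\ge p\tau^2/4$. Put $w=\sqrt{2m/V}\ge1$. By (9), $1/p\le\tau w^4$, and therefore

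$$
H(p)\le p(1+\log\tau+4\log w)\le4p\tau^2w\le16\Delta\sqrt{2m/V}.
$$

Since $\sqrt V-\sqrt{V-\Delta}\ge\Delta/(2\sqrt V)$, this proves (10), and hence (8).

By (7) and (8), each box accounts for at most $e^{64m+2q}$ deletion sets. The total is at most

$$
2^{m+q}\,e^{4m+4g}\,e^{64m+2q}\le e^{211g+3q}.\qquad\square
$$

### C.2 Counting with the Approximate Rank

**Lemma 3.** *At most $2^{g+1+q}$ deletion sets have $\hat r_T\le g$.*

*Proof.* Fix such a $T$, and project the retained points on the subspace that defines $\hat r_T$. By Carathéodory's theorem, there are weights $\beta\ge0$ on a set $J_T\subset\operatorname{supp}\alpha^T$ with $|J_T|\le g+1$, having the same total mass and the same projected weighted sum as $\alpha^T$. Only the components outside the subspace differ, so

$$
\Big\|\sum_i\beta_iz_i-u_T\Big\|\le\frac2{5\hat R_T}.
$$

Let $S\ne T$ be a deletion set with $\|u_S\|\le\|u_T\|$, and put $\theta=u_S-u_T$. Then $\langle\theta,u_T\rangle\le-\|\theta\|^2/2$. Since $|S|=|T|$, some index lies in $S\setminus T$. Its two scores differ by at least one, so $\|\theta\|\ge1/\hat R_T$. Therefore

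$$
\sum_i\beta_i\langle\theta,z_i\rangle\le-\|\theta\|\Big(\frac1{2\hat R_T}-\frac2{5\hat R_T}\Big)<0.
$$

Every $i\in J_T$ has score one under $u_T$, so some $i\in J_T$ has score below one under $u_S$. That is, $J_T$ meets $S$.

For a uniformly random index set $W$, the events $\{J_T\subset W,\ T\cap W=\emptyset\}$ are therefore pairwise disjoint. Each has probability at least $2^{-g-1-q}$. $\square$

### C.3 From Counting to Probability

Let $\mathcal E_g$ be the event that the training sample is separable and $\min\{\hat\gamma,\hat r\}\le g$. Put $q=212g+\lceil\log(1/\delta)\rceil$ and draw $q$ further independent examples. The probability that $\mathcal E_g$ holds and all $q$ are misclassified is $\mathbb E[\mathrm{err}(\hat u)^q\mathbf 1_{\mathcal E_g}]$. By exchangeability and Lemmas 2 and 3,

$$
\mathbb E\big[\mathrm{err}(\hat u)^q\mathbf 1_{\mathcal E_g}\big]\le\frac{e^{212g+3q}}{\binom{n+q}q}\le\Big(\frac{e^4q}n\Big)^q.
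$$

Markov's inequality gives

$$
\mathbb P\big(\mathcal E_g,\ \mathrm{err}(\hat u)>e^5q/n\big)\le e^{-q}\le\delta e^{-g}.
$$

These probabilities sum to less than $\delta$ over $g\ge1$. Outside all of these events, take $g=\lceil\min\{\hat\gamma,\hat r\}\rceil$. By (3), the rounding changes only the absolute constant. $\square$

## D Proof of Corollary 1

Under $B$-separability, $\|\hat u\|\le B$ almost surely, so $\hat\gamma\le\gamma(\phi(\mathcal X),B^2)$. If $D_k(B)=\Theta(B^\beta)$, Lemma 1(iv) bounds this by $O(B^\beta)$, and Theorem 1 applies. It remains to treat the three kernels in Table 1.

**Neural tangent kernels.** For a fixed depth, the eigenvalue of the spherical harmonics of degree $i$ is $O(i^{-d-2s+2})$, and this order is attained along at least one parity class (Vakili et al., 2021, Proposition 1, building on Bietti and Bach, 2021). Its multiplicity is $\Theta(i^{d-2})$.

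By the addition theorem, each feature has squared distance $O(M^{1-2s})$ from the span of the harmonics of degree at most $M$. This span has dimension $O(M^{d-1})$. Lemma 1(i) with $M=\lceil B^{2/(d+2s-2)}\rceil$ gives $D_k(B)=O(M^{d-1})$.

Conversely, $\Omega(M^{d-1})$ eigenvalues exceed $B^{-2}$. The uniform measure of mass $B^2$ therefore has effective dimension $\Omega(M^{d-1})$. Its covariance operator is a limit in trace norm of operators $\Sigma_\alpha$ of the same mass, so Lemma 1(iii) gives $D_k(B)=\Omega(M^{d-1})$.

**The ellipsoid.** It lies within $r^{-a}$ of the span of the first $r$ coordinates. The first $r$ coordinate vectors, scaled by $r^{-a}$, belong to it and are shattered with norm $r^{a+1/2}$. With Lemma 1(i), this gives $D_k(B)=\Theta(B^{2/(2a+1)})$.

**The Gaussian kernel.** The functions $e^{-\|x\|^2/2}x^\nu/\sqrt{\nu!}$, over multi-indices $\nu$, form an orthonormal basis of $\mathcal H$. Keeping the total degrees below $p$ uses at most $p^d$ of them and leaves a squared distance of at most $d^p/p!$. This is below $(5B^2)^{-2}$ for some $p=O(\log B/\log\log B)$. Hence $\hat r=O((\log B/\log\log B)^d)$, and Lemma 1(i) gives the same bound on $D_k(B)$.

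For the lower bound, take the equispaced grid with $p$ points per axis. The absolute coefficients of each univariate Lagrange polynomial sum to at most $p^p$. Every sign pattern on the grid is therefore interpolated by a polynomial multiple of $e^{-\|x\|^2/2}$ of norm $p^{O(dp)}$. So $D_k(B)=\Omega((\log B/\log\log B)^d)$, and Theorem 1 applies with $\hat r$. $\square$

## E Proof of Theorem 2

Rescale so that $B^2=4D+2$, and let $\rho$ denote the rescaled value of $R^2$. In the original units, $\rho=R^2B^2/(4D+2)$. By Lemma 1(ii), we can write $z_j=z_j'+z_j''$, where the $z_j'$ span at most $2D$ dimensions and $\|z_j''\|\le1$. Let $\alpha$ be the weights of $\hat u$ in (1).

Let $i$ be a leave-one-out error and put $w=\hat u-u_{-i}$. Since $\hat u$ is feasible for the smaller problem, $\langle u_{-i},w\rangle\ge0$. Thus

$$
\|w\|^2\le\langle\hat u,w\rangle=\sum_j\alpha_j\langle w,z_j\rangle.
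$$

Here $\langle w,z_i\rangle\ge1$, while $\langle w,z_j\rangle\le0$ whenever $j\ne i$ and $\alpha_j>0$. The vector $\theta_i=w/\langle w,z_i\rangle$ therefore satisfies

$$
\langle\theta_i,z_i\rangle=1,\qquad\|\theta_i\|^2+\sum_{j\ne i}\alpha_j|\langle\theta_i,z_j\rangle|\le\alpha_i. \tag{11}
$$

In particular, $\alpha_i\ge1/\rho$.

At most $16(4D+2)$ indices have $\alpha_i>1/16$. Now fix $a\le1/16$, and suppose $N$ leave-one-out errors have weights in $(a^{3/2},a]$. On these indices, define

$$
G_{ij}=\langle\theta_i/\alpha_i,\ \alpha_jz_j\rangle.
$$

By (11), $\operatorname{tr}G=N$ and $\|G\|_F^2\le2N$. Split $G=G'+G''$ according to $z_j=z_j'+z_j''$. The matrix $G'$ has rank at most $2D$. Since $\|\theta_i/\alpha_i\|\le a^{-3/4}$ and $\|\alpha_jz_j''\|\le a$, the trace norm of $G''$ is at most $Na^{1/4}\le N/2$.

Let $P$ be the orthogonal projector onto the range of $G'$. Then

$$
N=\operatorname{tr}(PG)+\operatorname{tr}((I-P)G'')\le\sqrt{2D}\sqrt{2N}+N/2,
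$$

so $N\le16D$. The intervals with $a=16^{-(3/2)^t}$, $t=0,1,\dots$, cover $(0,1/16]$, and only $O(\log\log(16+\rho))$ of them meet $[1/\rho,1]$. This proves the first claim.

For the second, exchangeability shows that $(n+1)\,\mathbb E\,\mathrm{err}(\hat u)$ equals the expected number of leave-one-out errors in a sample of size $n+1$. $\square$

## F Proof of Theorem 3

We use the linear kernel on a finite set of vectors, all labeled $+1$.

### F.1 One Block

Let $e,e',f_1,\dots,f_m$ be orthonormal. Put

$$
t_1=8m^3,\qquad t_{l+1}=t_l^4,\qquad A_{il}=1-2(i-l)^2.
$$

Then $A_{ii}=1$, and $-2m^2\le A_{il}\le-1$ for $i\ne l$. The block consists of two *anchors*,

$$
e\qquad\text{and}\qquad z_0=e'-2\sum_{l=1}^m\frac{f_l}{t_l^2},
$$

and the $m$ points

$$
z_i=e+t_i^3\sum_{l\le i}\frac{A_{il}}{t_l}f_l,\qquad1\le i\le m.
$$

The vector $e+e'$ gives score one to all of them, and all have norm at most $t_m^3$.

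Extending the sum in $z_i$ to all $l\le m$ moves it by at most $2m^3t_i^3/t_{i+1}\le1/4$. Since $A_{il}$ is quadratic in $l$, the extended sums lie in the span of the three vectors $\sum_ll^pf_l/t_l$, $p=0,1,2$. Adding the anchors, we see that the block lies within $1/4$ of a subspace of dimension at most five.

**Lemma 4.** *Let $1\le j\le m$. If a sample from the block contains both anchors and $z_1,\dots,z_{j-1}$, but not $z_j$, then its SVM gives $z_j$ a negative score.*

*Proof.* Define

$$
u=e+\lambda\Big(e'-2\sum_{l\ge j}\frac{f_l}{t_l^2}\Big),\qquad
\lambda=\Big(1+4\sum_{l\ge j}t_l^{-4}\Big)^{-1}\in\big(\tfrac12,1\big].
$$

Both anchors have score one. For $i\ge1$,

$$
\langle u,z_i\rangle=1-2\lambda\sum_{l=j}^i(t_i/t_l)^3A_{il}.
$$

This equals one for $i<j$ and $1-2\lambda<0$ for $i=j$. For $i>j$, the sum is at most $1-(t_i/t_j)^3<0$, so the score exceeds one. Hence $u$ is feasible for the sample.

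To verify optimality, define $x_{j-1},\dots,x_1$ in turn by

$$
x_l=\frac{2\lambda}{t_l}+\sum_{i=l+1}^{j-1}|A_{il}|\,x_i.
$$

Since $8m^3/t_{l+1}\le2/t_l$, downward induction gives $0<x_l\le4/t_l$. Put $\alpha_i=x_i/t_i^3$, so that $\sum_{i<j}\alpha_i\le1$. The recursion says that $\sum_{i=l}^{j-1}x_iA_{il}=2\lambda/t_l$ for $1\le l<j$. Comparing coordinates, we get

$$
u=\lambda z_0+\sum_{i=1}^{j-1}\alpha_iz_i+\Big(1-\sum_{i=1}^{j-1}\alpha_i\Big)e.
$$

This is a nonnegative combination of sample points of score one. By (1), $u$ is the SVM. $\square$

The same computation with $j=m+1$ shows that the SVM of the full block is $e+e'$.

### F.2 Orthogonal Copies

Take $r$ copies of the block in mutually orthogonal spaces. The SVM problem decouples over the blocks, and the SVM of the full set has norm $B=\sqrt{2r}$.

The $r$ copies of $e$ are shattered, so $D\ge r$. Lemma 1(i) gives $D\le10r+r/4\le11r$. Moreover, $R^2B^2/D\le2t_m^6$ and $\log t_m=4^{m-1}\log(8m^3)$. This proves (i).

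By Lemma 4, each of the $rm$ points other than the anchors is a leave-one-out error in the full set. This proves (ii).

For (iii), give each of those $rm$ points probability $\epsilon=(\log m)/(2n)$. Their total mass is at most $1/2$. Divide the remaining mass equally among the $2r$ anchors.

Fix a block. The probability that one of its anchors is missing from the sample is at most $2e^{-n/(4r)}\le1/4$. Let $X$ count its other missing points. Then

$$
\mathbb EX=m(1-\epsilon)^n\ge me^{-2n\epsilon}=1.
$$

Since $(1-2\epsilon)^n\le(1-\epsilon)^{2n}$, we have $\mathbb EX^2\le\mathbb EX+(\mathbb EX)^2$, and so $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge1/2$.

With probability at least $1/4$, therefore, both anchors are present and some other point is missing. By Lemma 4, the first missing point is misclassified. Summing over the blocks,

$$
\mathbb E\,\mathrm{err}(\hat u)\ge\frac{r\epsilon}4=\frac{r\log m}{8n}\ge\frac{D\log m}{88\,n}.\qquad\square
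$$
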